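# Worst-Case Complexity of a Spectral Three-Term Conjugate Gradient Method on Uniformly Convex Functions and Its Dependence on the Random Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral three-term conjugate gradient method of Zhou, Yang, and Cao draws a parameter at random from a subinterval of $(0,1/2)$. We count the strong Wolfe steps it needs to reach relative accuracy $\varepsilon\le1/2$ on uniformly convex functions with large condition number $\kappa$, in unrestricted dimension. The parameter may range over $[0,1]$, with a restart if descent fails, and the lower bounds assume an Armijo constant at most $1/4$. In the original range, the worst-case order is $\kappa\ln(1/\varepsilon)$, whether or not the parameter is random. On a compact subinterval of $(3/4,1)$, every parameter sequence fixed in advance loses a factor of exact order $\ln\kappa/\ln\ln\kappa$, whereas uniform sampling from the same interval loses nothing. For an arbitrary law on such an interval, we find the exact order against an oracle that may react to past draws. It is determined by a one-sided logarithmic potential of the law.

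## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is uniformly convex with modulus $\mu$, its gradient is $L$-Lipschitz, and $L/\mu\le\kappa$. A conjugate gradient (CG) method takes steps $x_{k+1}=x_k+\alpha_kd_k$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$.

Hager and Zhang [2] showed that the direction
$$d_{k+1}=-g_{k+1}+\frac{y_k^Tg_{k+1}-t_ks_k^Tg_{k+1}}{s_k^Ty_k}s_k,\qquad t_k=\chi\frac{\|y_k\|^2}{s_k^Ty_k},$$
gives sufficient descent for $\chi>1/4$. Babaie-Kafaki and Ghanbari [3] obtained descent conditions of this kind from the symmetric part of the direction matrix.

Zhou et al. [1] added a spectral parameter to that symmetric matrix. Their spectral three-term CG (STCG) method uses
$$d_{k+1}=-\Big(\theta_{k+1}I-\frac{s_ky_k^T+y_ks_k^T}{2s_k^Ty_k}+t_k\frac{s_ks_k^T}{s_k^Ty_k}\Big)g_{k+1},\tag{2}$$
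$$t_k=\frac1{\rho_k}+\big(\theta_{k+1}-(2\theta_{k+1}-1)m_k\big)\frac{\|y_k\|^2}{s_k^Ty_k}.\tag{3}$$
Here $\theta_{k+1}$ is $\max\{1,\|s_k\|^2/s_k^Ty_k\}$ or $\max\{1,s_k^Ty_k/\|y_k\|^2\}$, and $\rho_k\ge1$ comes from a modified secant equation. The number $m_k$ stands in for a squared cosine. Stoer and Yuan [4] had replaced such a quantity by its mean $1/2$, whereas [1] draws it from a subinterval of $(0,1/2)$. Theorem 7 of [1] gives convergence for (1) without a rate, and its proof makes no use of the randomness.

For exact line search, de Klerk et al. [5] found the exact worst-case rate of steepest descent, and Das Gupta et al. [6] bounded the rates of the Polak–Ribière–Polyak and Fletcher–Reeves methods. Kuruzov et al. [7] ruled out uniform acceleration for several subspace methods. For strong Wolfe steps, Diao [8] gave nonconvex counterexamples for a class containing the Hestenes–Stiefel method. We know of no earlier complexity bound for STCG, and of no published separation between random and predetermined values of a CG parameter on (1).

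We ask how far Theorem 7 of [1] can be strengthened, both in its rate and in its range of parameters. For $a\le1$, let
$$\ell(a,m)=\min\Big\{\ln\kappa,\ \ln\frac1{a-m}\Big\}\quad\text{if }\tfrac12<m\le a,\qquad \ell(a,m)=0\quad\text{otherwise}.$$
For a probability law $\pi$ on $[0,1]$, define
$$U(a)=\int\ell(a,m)\,d\pi(m),\qquad U^*=\sup_{a\le1}U(a),\qquad \Psi(U)=\frac{e+U}{\ln(e+U)}.\tag{4}$$
Throughout, $\mathcal I$ is a compact subinterval of $(3/4,1)$. We prove the following, where the lower bounds require large $\kappa$, unrestricted dimension, and an Armijo constant at most $1/4$.

(i) For independent draws from any law, STCG with a restart safeguard needs $O(\kappa\Psi(U^*)\ln(1/\varepsilon))$ iterations in expectation.

(ii) For laws carried by $[0,1/2]\cup\mathcal I$, this order is attained by an oracle that may react to past draws.

(iii) On fixed functions, the exact order is $\kappa\ln(1/\varepsilon)$ for the range of [1] and for the uniform law on $\mathcal I$. It is larger by the factor $\ln\kappa/\ln\ln\kappa$ for every predetermined sequence in $\mathcal I$.

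The upper bound quantifies the automatic restart behind Property $(*)$ of Gilbert and Nocedal [9], with a telescoping argument in the spirit of Byrd and Nocedal [10]. The lower bound prescribes the iterates first, as in Powell's examples [11]. It uses the resisting-oracle idea of [12] and the interpolation theorem of [13].

Section 2 states the algorithm. Sections 3 and 4 prove the upper and lower bounds, Section 5 applies them to particular laws, and Section 6 lists what remains open.

## 2. The STCG Method with a General Random Parameter

Our results hold for both choices of $\theta_{k+1}$. Of $\rho_k$ we use only that it is at least 1 and is computed before $m_k$ is chosen.

**Algorithm 1.**

*Step 0.* Choose $x_0$ and $0<\omega<\sigma<1$. Set $d_0=-g_0$ and $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies
$$f_{k+1}\le f_k+\omega g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|.\tag{5}$$

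*Step 3.* Choose $m_k\in[0,1]$ and compute $d_{k+1}$ from (2) and (3).

*Step 4.* If $g_{k+1}^Td_{k+1}\ge0$, restart with $d_{k+1}=-g_{k+1}$. Increase $k$ and return to Step 1.

Define
$$r_k=\frac{\|y_k\|}{\|g_k\|},\quad S_k=\frac{\|s_k\|\|y_k\|}{s_k^Ty_k},\quad T_k=\frac{\|g_k\|\|d_k\|}{|g_k^Td_k|},\quad w_k=\frac{s_k^Tg_{k+1}}{s_k^Ty_k},\quad h_k=\frac{|w_k|\|y_k\|}{\|g_{k+1}\|}.$$
The next lemma bounds the angle of the new direction. It also shows that Algorithm 1 coincides with the method of [1] in the original range.

**Lemma 1.** *Let $g_{k+1}\ne0$. There is a number $a_k\le1$, determined before $m_k$ is chosen, such that $Z_k=\ell(a_k,m_k)\mathbf 1_{\{h_k>1/2\}}$ satisfies*
$$Z_k=\ln\kappa\qquad\text{or}\qquad T_{k+1}\le18S_ke^{Z_k}.\tag{6}$$
*No restart occurs if $m_k\le1/2$. If $\theta_{k+1}=1$, then $a_k\ge3/4$.*

*Proof.* Drop the indices, and put $g=g_{k+1}$, $\lambda=1/(2\theta)\le1/2$, and
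$$\chi=\frac{s^Ty}{\rho\theta\|y\|^2}+1-2(1-\lambda)m.$$
Both spectral choices satisfy $\theta\ge s^Ty/\|y\|^2$, so $-1\le\chi\le2$. Formula (2) reads
$$\frac d\theta=-g+\lambda wy+\frac{\lambda y^Tg-\chi w\|y\|^2}{s^Ty}s.\tag{7}$$
Hence
$$\frac{\|d\|}{\theta\|g\|}\le1+\lambda h+\lambda S+|\chi|hS\le3S(1+h),\qquad F:=\frac{-g^Td}{\theta\|g\|^2}\ge1-2\lambda h+\chi h^2.$$

Suppose $m\le1/2$. Then $\chi\ge\lambda$ and $2\lambda h\le\sqrt\lambda(1+\lambda h^2)$, so $F\ge(1+\chi h^2)/4$. Also,
$$\frac{\|d\|}{\theta\|g\|}\le S\big(\tfrac32+2\chi h\big)\le3S(1+\chi h^2).$$
Thus $T_{k+1}\le12S$.

If $h\le1/2$, set $a_k=1$. For every $m$ we have $F\ge1-h-h^2\ge1/4$, so $T_{k+1}\le18S$.

If $h>1/2$, then $F=2(1-\lambda)h^2(\bar a-m)$ for some $\bar a$ independent of $m$. Set $a_k=\min\{\bar a,1\}$. For $m\ge\bar a$, the restart gives $T_{k+1}=1$. Otherwise,
$$T_{k+1}\le\frac{3S(1+h)}{h^2(\bar a-m)}\le\frac{18S}{\bar a-m},$$
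which proves (6).

Finally, if $\theta=1$ and $m\le3/4$, then $\chi>1/4$ and $F>0$. So $a_k\ge3/4$ in that case. □

## 3. Convergence Analysis

**Assumption 2.** The function $f$ is uniformly convex with modulus $\mu$, has an $L$-Lipschitz gradient with $L/\mu\le\kappa$, and has minimum value $0$.

**Assumption 3.** Each $m_k$ has law $\pi$ and is independent of everything generated before it, including $x_{k+1}$, $f_{k+1}$, and $g_{k+1}$.

Let $\kappa\ge5$, $0<\varepsilon\le1/2$, and $N_\varepsilon=\min\{k:f_k\le\varepsilon f_0\}$. Under Assumption 3 we distinguish two worst cases.

- $\mathcal N^{\rm fix}$ is the supremum of $\mathbb EN_\varepsilon$ over all dimensions, functions satisfying Assumption 2, starting points, and line searches satisfying (5).
- $\mathcal N^{\rm ad}$ is the same supremum when the values $f_k,g_k$ may also depend on earlier draws. Every finite part of the run must still agree with some function satisfying Assumption 2.

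Clearly $\mathcal N^{\rm fix}\le\mathcal N^{\rm ad}$. Put $C_0=18/(1-\sigma)$.

**Lemma 4.** *Under Assumption 2, for $1\le K\le\kappa$,*
$$f_{k+1}\le(1-\omega r_k^2/\kappa)f_k,\qquad \mathbf 1_{\{h_k>1/2\}}\le C_0^2r_k^2,\tag{8}$$
$$\ln K\le KC_0^2r_{k+1}^2+2Z_k+2\ln S_k-2\ln S_{k+1}.\tag{9}$$

*Proof.* By (5),
$$(1-\sigma)|g_k^Ts_k|\le s_k^Ty_k\le2|g_k^Ts_k|,\qquad |w_k|\le\frac{\sigma}{1-\sigma}.$$
Assumption 2 gives $s_k^Ty_k\ge\max\{\mu\|s_k\|^2,\|y_k\|^2/L\}$ and $\|g_k\|^2\ge2\mu f_k$. Therefore $1\le S_k\le\sqrt\kappa$, and
$$f_k-f_{k+1}\ge\frac{\omega\|y_k\|^2}{2L}\ge\frac{\omega r_k^2}{\kappa}f_k.$$
If $h_k>1/2$, then $\|g_k\|\le(1+2|w_k|)\|y_k\|\le C_0\|y_k\|$. This proves (8).

If $Z_k=\ln\kappa$, the right side of (9) is at least $\ln\kappa$. Otherwise, (6) gives
$$S_{k+1}\le\frac{r_{k+1}T_{k+1}}{1-\sigma}\le C_0r_{k+1}S_ke^{Z_k}.$$
Take logarithms and use $\ln x\le x$ with $x=KC_0^2r_{k+1}^2$. □

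**Theorem 5.** *For every law $\pi$ on $[0,1]$,*
$$\mathcal N^{\rm ad}\le2+\ln\kappa+\frac{3C_0^2}{\omega}\,\kappa\,\Psi(U^*)\ln\frac1\varepsilon.\tag{10}$$
*Under Assumption 2 alone, if $Z_k\le U\le\ln\kappa$ for all $k$, then $N_\varepsilon$ itself obeys this bound with $U$ in place of $U^*$.*

*Proof.* Let $B=(\kappa/\omega)\ln(1/\varepsilon)$ and $K=e+U^*\le\kappa$. Let $N$ be the minimum of $N_\varepsilon$ and a fixed integer. By (8), $\sum_{k\le N-2}r_k^2\le B$. Summing (9) over $k\le N-3$ gives
$$(N-2)\ln K\le KC_0^2B+2\sum_{k\le N-2}Z_k+\ln\kappa.$$
The event $\{k\le N-2\}$ is decided before $m_k$ is drawn. At that time, the conditional expectation of $Z_k$ is at most $U^*C_0^2r_k^2$. The last sum therefore has expectation at most $U^*C_0^2B$. Letting the fixed integer tend to infinity proves (10).

For the second assertion, use $Z_k\le UC_0^2r_k^2$ directly. □

## 4. Lower Bounds

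**Lemma 6.** *If $\omega\le1/2$, then $\mathcal N^{\rm fix}\ge\frac{\kappa-1}4\ln\frac1\varepsilon$ for every law.*

*Proof.* Use exact line search on $f(x)=\frac\iota2x^T\operatorname{diag}(1,\kappa)x$ from $(\kappa,1)^T$. Then $w_k=0$, so the draws have no effect, and $\theta_{k+1}\ge1/(\iota\kappa)$. By (7), as $\iota\to0$, any finite number of iterates converge to those of steepest descent. These satisfy $f_k=\big(\frac{\kappa-1}{\kappa+1}\big)^{2k}f_0$; see [5]. □

The main result is the following.

**Theorem 7.** *Let $\omega\le1/4$. There are $c,\kappa_0>0$, depending only on $\sigma$ and $\mathcal I$, such that the following hold for $\kappa\ge\kappa_0$ and $\varepsilon\le1/2$.*

*(i) For every law $\pi$ and every $a\in\mathcal I$,*
$$\mathcal N^{\rm ad}\ge c\,\kappa\,\Psi(U(a))\ln\frac1\varepsilon.$$

*(ii) For every sequence $(m_k)\subset\mathcal I$ fixed in advance, there are a function satisfying Assumption 2 with $\mu\ge1$, in some dimension, and a run without restarts such that*
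$$N_\varepsilon\ge c\,\kappa\,\frac{\ln\kappa}{\ln\ln\kappa}\ln\frac1\varepsilon.$$

The run consists of cycles. In each cycle, one inexact step makes $a$ essentially the parameter value at which descent is lost. A draw just below $a$ produces a direction almost orthogonal to the gradient. We turn that direction into a long sequence of unproductive exact steps.

### 4.1. One Cycle

We construct data for a function with modulus $\nu/8$ and Lipschitz constant $L_0$. Here $\nu=8L_0/\kappa$, and $L_0$ is fixed in Lemma 9. The algorithm is applied to the multiple of this function that has modulus $\kappa$, so that $\theta_{k+1}=1$.

Put $\delta_k=-g_k^Td_k$. If $g_{k+1}^Td_k=-\frac W{1+W}\delta_k$, formula (7) becomes
$$d_{k+1}=-g_{k+1}-\frac W2y_k+\beta_kd_k,\qquad \beta_k=\frac{1+W}{\delta_k}\Big(\frac12y_k^Tg_{k+1}+\chi W\|y_k\|^2\Big).\tag{11}$$
Here $\chi=1-m_k+\vartheta$, where $\vartheta\in(0,1/\kappa]$ is known before the draw. An *exact* step has $W=0$. It is unaffected by $m_k$ and gives $\delta_{k+1}=\|g_{k+1}\|^2$.

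Each cycle is indexed from $0$ to $N$, and the indices $0<j<N$ are called *inner*. Multiplying all vectors by a positive number, and all function values by its square, preserves (5) and (11). We may therefore describe a cycle in units in which $u=\nu x_0$ has norm 1.

Call the state at index $0$ *regular* if $f_0=\frac\nu2\|x_0\|^2$, $\delta_0=\|g_0\|^2$, and
$$d_0=-b_0u+l_0e_0,\quad 1\le b_0\le2,\quad l_0>0,\quad |l_0^2-1|\le0.05,\quad|\delta_0-b_0-1|\le0.1.$$
Here $e_0$ is a unit vector orthogonal to $x_0$ and to all vectors used before $g_0$. Let $e_1,e_2,\dots$ be orthonormal and orthogonal to everything so far. Let $E$ be the span of the $e_j$ used in the cycle.

We write
$$d_k=-b_ku+q_k,\qquad x_i=\tau_ix_0+z_i,\qquad\tau_i=1-\nu\sum_{k<i}\alpha_kb_k,$$
and, for inner $j$,
$$g_j=u+p_j,\qquad f_j=f_0+u^T(x_j-x_0)+\phi_j,$$
with $q_k,z_i,p_j\in E$. Set $\phi_0=\phi_N=0$ and
$$\Phi_{ij}=\phi_i-\phi_j-p_j^T(x_i-x_j).$$

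**Lemma 8.** *There are $c,C,K_0>0$, depending only on $\sigma$ and $\mathcal I$, with the following property. Let $a\in\mathcal I$, $K\ge K_0$, and let $\kappa$ be large. Every regular state can be continued to another one by steps satisfying (5), without knowledge of future draws. Only the draw $m=m_1$ matters, and there is no restart if $m\le a$. The number of steps is $N\ge J+3$, where*
$$J=\lfloor\ell(a,m)/(4\ln K)\rfloor.$$
*Moreover:*

*(a) $\phi_i\ge0$, $\|g_i\|\le C$, $\|x_i-x_0\|\le C\kappa^{1/4}$, and $1-C\nu(1+J/K)\le\tau_i\le1$.*

*(b) $\Phi_{0j}\ge c$ and $\Phi_{Nj}\ge c$ for inner $j$.*

*(c) $\Phi_{ij}\ge c(\|g_i-g_j\|^2+\kappa^{-1/2}\|x_i-x_j\|^2)$ for inner $i,j$.*

*(d) $e_0^Tz_i\ge c$ for $i>0$, and $q_{N-1}^T(z_N-z_i)\ge c$ for $i<N$.*

*(e) $g_N=\nu x_N+\beta q_{N-1}-l'e'+O(\nu\kappa^{1/4})$, where $\beta,l'\ge c$ and $e'$ is the vector $e_0$ of the next cycle.*

*Proof.* Put $W=\min\{\sigma,0.01\}$. We choose, in this order, a large $R$, a small $\eta$, a small $\Delta_0$, a large $K_0\ge1/\Delta_0$, and a lower bound for $\kappa$. The sign $\approx$ means that these choices make the difference as small as desired, uniformly in the state and in $a,m,K$.

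In view of (a), a pair with $\Phi_{ij}\ge c$ satisfies (c) after reducing $c$. For the Armijo condition we use
$$f_k-f_{k+1}=\alpha_kb_k+\phi_k-\phi_{k+1}.$$
In the last step this holds up to $O(\nu\kappa^{1/2})$, because $f_N=\frac\nu2\|x_N\|^2$.

**The first step.** Set
$$\alpha_0=1/b_0,\qquad p_1=(b_0/l_0)e_0-Re_1,\qquad\phi_1=2/5.$$
The step is exact, $z_1=(l_0/b_0)e_0$, and $p_1^Tz_1=1$. The decrease $3/5$ exceeds $\alpha_0\delta_0/4\le0.525$.

As $R\to\infty$, we have $\delta_1=R^2+O(1)$ and $\beta_0=R^2/(2\delta_0)+O(1)$. The new direction is
$$d_1=-b_1u+l_1e_0+Re_1,\qquad b_1=1+\beta_0b_0,\qquad l_1=\beta_0l_0-b_0/l_0.$$

**The inexact step.** Let $A_*=W/(2+W)$, and let $A$ range over a compact subinterval of $(0,A_*)$. Put
$$p_2=\xi e_0-R(Ae_1+Be_2),\qquad \xi=\frac{b_1+AR^2-W\delta_1/(1+W)}{l_1}.$$
Then $g_2^Td_1=-W\delta_1/(1+W)$, so the curvature condition holds. Also,
$$p_2^Tz_1=1+\frac{2\delta_0}{b_0}\Big(A-\frac W{1+W}\Big)+O(R^{-2})\in[0.955,1.045].$$

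The vector $V=g_2+\frac W2y_1+d_1/b_1$ is orthogonal to $u$. Its coordinates along $e_0,e_1,e_2$ satisfy
$$0<V_0=\Theta(1),\qquad V_1=(1+\tfrac W2)(A_*-A)R+O(1/R),\qquad V_2=-(1+\tfrac W2)BR.$$
We choose $B>0$ so that $p_2^TV=0$, which gives $B^2=A(A_*-A)+O(R^{-2})$. Then $\|p_2\|^2=AA_*R^2+O(1)$ and $p_1^Tp_2=AR^2+O(1)$. With $v=V/\|V\|$, it follows that
$$u^Tv=p_2^Tv=0,\qquad p_1^Tv<0<e_0^Tv,\qquad p_1^Tp_2\ge2\|p_2\|^2.\tag{12}$$

By (11), $\beta_1=-1/b_1$ holds exactly when $\chi$ equals
$$\chi^*=-\frac{y_1^Tg_2}{2W\|y_1\|^2}-\frac{\delta_1}{W(1+W)b_1\|y_1\|^2}=\frac{A(1-A_*)}{2W(1-2A+AA_*)}+O(R^{-2}).$$
The leading term is $0$ at $A=0$ and $1/4$ at $A=A_*$. Take the interval for $A$ large enough in terms of $\mathcal I$, and then take $R$ large. By continuity there is an $A$ with $\chi^*=1-a$, and we use the least one.

Set $\alpha_1=\eta$ and $f_2=f_1-\eta\delta_1/2$. Then $\Phi_{12},\Phi_{21}\ge0.49\eta\delta_1$.

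Now $m$ is drawn. With $\Delta=a-m+\vartheta$, formula (11) gives
$$d_2=-V+\frac{W(1+W)\|y_1\|^2}{\delta_1}\Delta\,d_1,\qquad \delta_2=W^2\|y_1\|^2\Delta.\tag{13}$$
There are three cases. In each of them, the inner indices $j\le3$ will satisfy
$$\|x_j-x_1\|+|\phi_j-\tfrac25|\le C_R(\eta+\sqrt{\Delta_0}),\qquad0.95\le p_j^Tz_1\le1.05,\tag{14}$$
where $C_R$ does not depend on the constants chosen after $R$. Hence $\Phi_{0j}\ge1/2$ for these $j$.

**Case A: $\Delta\le0$.** The method restarts, so $d_2=-g_2$. Put $N=3$.

**Case B: $m\le a-\Delta_0$.** Put $N=4$, $\alpha_2=\eta^2$, $f_3=f_2-\alpha_2\delta_2/2$, and
$$p_3=\tfrac12p_2+\hat p+\zeta e_3,\qquad \hat p=\xi'\big(e_0-(V_0/V_2)e_2\big),\qquad\zeta^2=\tfrac14\|p_2\|^2-\|\hat p\|^2.$$
Here $\xi'=O(1)$ is determined by $e_0^Tp_3=(b_1+AR^2/2)/l_1$. Then (14) holds, and $g_3$ is orthogonal to $d_1$ and $V$. The step is therefore exact.

The choice of $\zeta$ gives $y_2^Tg_3=0$, so $d_3=-g_3$. We have
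$$\Phi_{23}=\Phi_{32}=\eta^2\delta_2/2,\qquad\Phi_{13}=f_1-f_3,\qquad\Phi_{31}\ge\Phi_{21}-C_R\eta^2,$$
and all of these are at least $c$. Also $p_1^Tp_3\ge p_2^Tp_3=\|p_3\|^2=\Theta(R^2)$.

**The last step in Cases A and B.** In both cases $J=0$. Let $p=p_{N-1}$ and $P=\|p\|^2$. Then $q_{N-1}=-p$, and $p_j^Tp\ge P$ for all inner $j$.

Take $\alpha_{N-1}=3/(2P)$. The decrease is $\approx2/5$, while $\alpha_{N-1}\delta_{N-1}/4\approx3/8$. By (14), up to arbitrarily small errors,
$$\Phi_{Nj}\ge\tfrac32-\tfrac25,\qquad q_{N-1}^T(z_N-z_i)\ge\tfrac32-1.05,\qquad e_0^Tz_N=l_0/b_0.$$
This proves (a)–(d) in these cases.

**Case C: all other draws.** Here $0<\Delta\le2\Delta_0$. Put $M=K^J$ and $P=\|p_2\|^2$. The definition of $J$ gives $M\le\kappa^{1/4}$ and $M^4\Delta\le2$, so $M^2\Delta\le\sqrt{2\Delta}$. In terms involving $\Delta$, the implied constants may depend on $R$.

We first reverse the direction by a very short step. Divide $d_2$ by $\|V\|$, which does not affect the method. Then $d_2=-v+O(\Delta)$ and $\delta_2=\Theta(\Delta)$. Set
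$$\alpha_2=M^2\Delta,\quad f_3=f_2-\tfrac12\alpha_2\delta_2,\quad p_3=(1-\psi)p_2+\xi_3v,\quad\psi=\frac{4\|g_2\|^2M\delta_2}P.$$
The step is exact for
$$\xi_3=\frac{\delta_2+\psi p_2^Td_2}{v^Td_2},$$
which is negative and of order $\Delta$.

We have $\|y_2\|=O(M\Delta)$, $\|s_2\|=O(M^2\Delta)$, and $\Phi_{23}=\Phi_{32}=\Theta(M^2\Delta^2)$. This proves (c) for the pair $\{2,3\}$. The data at indices 2 and 3 differ by $O(\sqrt\Delta)$, so (14) holds and $\Phi_{13},\Phi_{31}\ge c$.

Write $\Lambda_k=v^Td_k$. From $y_2^Tg_3=-\psi(1-\psi)P+\xi_3^2$ we obtain
$$d_3=-g_2+\Lambda_3v+O(\sqrt\Delta),\qquad\Lambda_3=2\|g_2\|^2M\big(1+O(\sqrt\Delta)\big).\tag{15}$$

Next come the unproductive steps. Put $N=J+5$ and
$$\alpha_3=\frac3{2P},\qquad\alpha_k=\frac1K\quad(4\le k\le N-2),\qquad\alpha_{N-1}=1.$$
For $4\le j<N$, set $\phi_j=0$ and
$$p_j=-e_3+\xi_jv+\zeta_je_j,\qquad\xi_j=\frac{H_{j-1}}{\Lambda_{j-1}},\qquad H_k=-(u-e_3)^Td_k.$$
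This makes the steps exact. Choose $\zeta_4=0$ and
$$\zeta_{j+1}^2=2\|g_j\|^2/K-\xi_{j+1}(\xi_{j+1}-\xi_j),$$
so that $\beta_j=1/K$ for $4\le j\le N-2$.

We check that these choices are possible. Since $H_3\approx1$, we have $y_3^Tg_4=1+\xi_4^2-\xi_3\xi_4\approx1$. Hence $2\|g_2\|^2\beta_3\approx1$ and $\Lambda_4/M\approx1$. For $4\le j\le N-2$,
$$H_{j+1}=2+\frac{H_j}K,\qquad\Lambda_{j+1}=\frac{\Lambda_j}K\Big(1-\frac{KH_j}{\Lambda_j^2}\Big).$$
As long as $\Lambda_j\ge\frac12K^{N-1-j}$, the terms $KH_j/\Lambda_j^2$ sum to at most $24/K$. Induction therefore gives $0<\zeta_{j+1}^2\le6/K$ and $0<\xi_j<\xi_{j+1}\le6/K$. It also gives, for $4\le k<N$,
$$\frac{\Lambda_k}{K^{N-1-k}}\approx1,\qquad g_k\approx u-e_3,\qquad d_k-\Lambda_kv\approx-u+e_3.\tag{16}$$

These estimates prove (a). The Armijo condition holds at step 3 as in Case A. It holds afterwards because $b_k\approx1$ and $\delta_k\approx2$. It remains to verify (b)–(d).

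*Gradients with $j\ge4$.* For $3\le k<j$,
$$g_j^Td_k=(\xi_j-\xi_{k+1})\Lambda_k\ge0,$$
so $p_j^Tq_k\ge b_k$. For $k\ge j$, induction with $g_j^Tg_k\ge2$ gives $g_j^Td_k\le-2$, so $p_j^Tq_k\le-1/2$.

Consequently $\Phi_{Nj}\ge1/2$, and $\Phi_{ij}\ge1/(2K)$ for inner $i\ge4$ with $i\ne j$. Such pairs have $\|g_i-g_j\|^2\le C/K$ and $\|x_i-x_j\|\le CM/K$, so they satisfy (c). For $i\le3$,
$$\Phi_{ij}\ge\phi_i+\alpha_3b_3+\xi_jv^T(z_3-z_i)\ge c.$$
Here we used $v^Tz_3>0$ when $i=0$, and (14) otherwise.

*Gradients with $j\le3$.* Let $\bar q=q_3-\Lambda_3v=-p_2+O(\sqrt\Delta)$. For $k\ge3$, the projection of $q_k$ on $\operatorname{span}\{e_0,e_1,e_2\}$ is
$$\Lambda_kv+\beta_3\cdots\beta_{k-1}\,\bar q.\tag{17}$$
By (12) and $\xi_3<0$, we have $p_j^Tv\le0$ and $p_j^T\bar q\le-P+O(\sqrt\Delta)$. Thus $p_j^Tq_k\le0$ for all $k\ge3$. Step 3 alone then gives $\Phi_{ij}\ge1$ for $4\le i\le N$.

*Property (d).* We have $e_0^Tv>0$, $|e_0^T\bar q|\le3$, and $\sum_{k\ge3}\alpha_k\beta_3\cdots\beta_{k-1}\approx0$. So (17) gives $e_0^Tz_i\ge0.4$ for $i>0$.

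By (16), $q=q_{N-1}\approx e_3+v$. By (15) and (16), $q^Tq_k>0$ for $k\ge3$. Since $\|z_3-z_i\|\le1.1$ for $i\le3$, we obtain
$$q^T(z_N-z_i)\ge\|q\|^2-1.1\|q\|\ge0.4\qquad(i<N).$$

**The closing gradient, in all cases.** Let $g=u+p$, $d=-bu+q$, and $\delta=b-p^Tq$ be the data at index $N-1$. Let $u'=\nu x_N=u+O(\nu\kappa^{1/4})$. With a new unit vector $e'$, define
$$d_N=-(1+\beta b)u'+l'e',\qquad g_N=-d_N+\beta d=u'+\beta q-l'e'+\beta b(u'-u).$$
The equation $g_N^Td=0$ is linear in $\beta$ and gives $\beta=b/\|q\|^2+o(1)$ as $\kappa\to\infty$. Then
$$g_N^T(g_N-g)=l'^2+\beta\delta+o(1).$$
We can thus choose $l'>0$ with $l'^2=\beta\delta+o(1)$ so that this quantity equals $2\beta\delta$. By (11), $d_N$ is then the direction computed by the algorithm, and $\delta_N=1+\beta b+l'^2+o(1)$.

In Cases A and B, $(b,\|q\|^2,\delta)=(1,P,1+P)$. In Case C, this triple is $\approx(1,2,2)$. So $l'\approx1$, and $1+\beta b$ is close to $1$ or to $3/2$. The new state is regular, and (e) holds. □

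### 4.2. Joining the Cycles

Start from the regular state $g_0=-d_0=u-e_0$ and apply Lemma 8 repeatedly. Add the triple $(x_*,g_*,f_*)=(0,0,0)$.

Taylor et al. [13] proved that finitely many triples come from a function with modulus $\mu$ and $L$-Lipschitz gradient if and only if, for all $i,j$,
$$D_{ij}:=f_i-f_j-g_j^T(x_i-x_j)\ge\frac\mu2\|x_i-x_j\|^2+\frac{\|g_i-g_j-\mu(x_i-x_j)\|^2}{2(L-\mu)}.$$
For $L\ge3\mu$, it therefore suffices that
$$D_{ij}\ge\mu\|x_i-x_j\|^2+\frac2L\|g_i-g_j\|^2.\tag{18}$$

**Lemma 9.** *There is a constant $L_0$, depending only on $\sigma$ and $\mathcal I$, such that for large $\kappa$ any finite number of cycles, together with the triple $*$, satisfies (18) with $\mu=\nu/8$ and $L=L_0$.*

*Proof.* For inner indices of the same cycle, $D_{ij}=\Phi_{ij}$, and (c) applies. We treat all other pairs $i\ne j$ together.

Assign each endpoint to the cycle that it starts. Let $\gamma_j$ be $\nu$ times the norm of the starting point of the cycle of $j$. At a starting point, put $p_j=\beta q_{N-1}-l'e'$ as in (e), omitting the first term for the very first point. Put $\gamma_*=\phi_*=0$ and $p_*=0$. With $X=\|x_i-x_j\|$, we claim that
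$$\Phi_{ij}+\frac\nu{16}X^2\ge c\gamma_j^2.\tag{19}$$

For $j=*$, this follows from $\phi_i\ge0$.

Let $j$ be inner. The projection of $x_i$ on the space $E$ of its cycle is $\tau z_N$ for some $\tau\in[0,1]$. Thus $\Phi_{ij}=\phi_i+(1-\tau)\Phi_{0j}+\tau\Phi_{Nj}$, and (b) applies.

Let $j$ be a starting point. For $i<j$, the second part of (d), applied to the preceding cycle, gives (19). For $i>j$ or $i=*$, the point $x_i$ equals $\tau x_{i'}$ plus vectors from later cycles. Here $\tau\in[0,1]$, and $i'>j$ is an inner or final index of the cycle started by $j$. By (d),
$$q_{N-1}^T(x_j-x_i)\ge0,\qquad e'^Tx_i\ge c\tau\gamma_j,\qquad X\ge(1-\tau)\gamma_j/\nu.$$
Considering $\tau\ge1/2$ and $\tau<1/2$ separately proves (19).

By (a) and (e),
$$g_j=\nu x_j+p_j+O(\nu\kappa^{1/4}\gamma_j),\qquad f_j=\frac\nu2\|x_j\|^2+\phi_j+O(\nu\kappa^{1/2}\gamma_j^2).$$
Young's inequality and (19) now give
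$$D_{ij}\ge\frac{3\nu}{16}X^2+c\gamma_j^2-C\nu\kappa^{1/2}(\gamma_i^2+\gamma_j^2).$$
Property (a) also gives $\gamma_i\le4\gamma_j+2\nu X$, and hence $\|g_i-g_j\|^2\le C(\gamma_j^2+\nu^2X^2)$.

The constants $c,C$ do not depend on $L_0$. Choose $L_0$ large in terms of them, and then take $\kappa$ large. Since $\nu\kappa^{1/2}\to0$, (18) follows. □

*Proof of Theorem 7.* By Lemma 9, the data come from a function with condition number at most $\kappa$ and minimum value $0$. Its multiple with modulus $\kappa$ has $\theta_{k+1}=1$, so the construction is a run of Algorithm 1.

By (a), one cycle lowers $\ln f$ by at most
$$-2\ln\tau_N\le C_1(1+J/K)/\kappa,$$
where $C_1$ is a constant. Consider the first $\bar n=\lfloor\kappa\ln(1/\varepsilon)/(4C_1)\rfloor$ cycles.

(i) Use the same $a$ in all cycles, and take $K=K_0+U(a)$. The numbers $J$ of the different cycles are independent and identically distributed. They satisfy $J\le\ln\kappa$ and
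$$\frac{U(a)}{4\ln K}-1\le\mathbb EJ\le K.$$
By Chebyshev's inequality, their sum is within $\bar n$ of $\bar n\,\mathbb EJ$ with probability at least $1-(\ln\kappa)^2/\bar n\ge1/2$. On that event, $\ln f$ falls by at most $3C_1\bar n/\kappa<\ln(1/\varepsilon)$. Therefore
$$N_\varepsilon\ge\bar n(\mathbb EJ+2)\ge\bar n\Big(1+\frac{U(a)}{4\ln K}\Big)\ge c\,\kappa\,\Psi(U(a))\ln\frac1\varepsilon.$$

(ii) In each cycle, take $a$ equal to the known parameter $m_1$ of that cycle, and take $K=\ln\kappa$. Then $J=\lfloor\ln\kappa/(4\ln\ln\kappa)\rfloor\le K$ in every cycle, and no restart occurs. The data are deterministic, so Lemma 9 yields one fixed function. On it, $N_\varepsilon\ge\bar n(J+3)$. □

## 5. Application to the Choice of the Random Parameter

In the following statement, implied constants are independent of $\kappa$ and $\varepsilon$.

**Corollary 10.** *Let $\omega\le1/4$, $\varepsilon\le1/2$, and let $\kappa$ be large.*

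*(i) If $\pi$ is carried by $[0,1/2]$, or has a density in $L^p$ for some $p>1$, then $\mathcal N^{\rm fix}$ and $\mathcal N^{\rm ad}$ are both $\Theta(\kappa\ln(1/\varepsilon))$.*

*(ii) For each sequence in $\mathcal I$ fixed in advance, the worst case over fixed functions is $\Theta\big(\kappa\frac{\ln\kappa}{\ln\ln\kappa}\ln\frac1\varepsilon\big)$.*

*(iii) If $\pi$ is carried by $[0,1/2]\cup\mathcal I$, then $\mathcal N^{\rm ad}=\Theta(\kappa\Psi(U^*)\ln(1/\varepsilon))$.*

*(iv) On functions with $\mu\ge1$, every sequence in $[0,\bar c]$ with $\bar c<3/4$ gives $N_\varepsilon=O(\kappa\ln(1/\varepsilon))$. The number $3/4$ cannot be increased.*

*Proof.* (i) Either $U^*=0$, or $U^*$ is bounded by Hölder's inequality. Apply Theorem 5 and Lemma 6.

(ii) Apply Theorem 5 with $U=\ln\kappa$, and Theorem 7(ii).

(iii) The function $U$ vanishes to the left of $\mathcal I$ and is nonincreasing from $\max\mathcal I$ onwards. So $U^*=\sup_{a\in\mathcal I}U(a)$, and Theorems 5 and 7(i) match.

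(iv) Here $\theta_{k+1}=1$, so Lemma 1 gives $Z_k\le\ln\frac1{3/4-\bar c}$, and Theorem 5 applies. The last assertion follows from Theorem 7(ii). □

Part (i) covers the uniform law on any subinterval of $[0,1]$. It also covers the law of $\cos^2\varphi$ for a uniformly distributed angle $\varphi$, which is the natural model for the quantity that $m_k$ replaces.

Against an adaptive oracle, having a density is not enough. Let $m=0.9-e^{-Y}$, where $\Pr(Y>t)=(3/t)^p$ for $t\ge3$ and $0<p<1$. The density of $m$ increases towards $0.9$, so
$$U^*=\mathbb E\min\{Y,\ln\kappa\}=\Theta\big((\ln\kappa)^{1-p}\big).$$
By (iii), the slowdown factor is of order $(\ln\kappa)^{1-p}/\ln\ln\kappa$.

## 6. Conclusion

The convergence theorem of [1] for uniformly convex functions improves to a bound of order $\kappa\ln(1/\varepsilon)$, and no further. In the original parameter range, randomness does not affect this order. On compact subintervals of $(3/4,1)$, uniform sampling removes a factor $\ln\kappa/\ln\ln\kappa$ that every predetermined sequence must pay.

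Three limitations remain. For genuinely random laws with unbounded potential, the matching lower bound uses an adaptive oracle, and we have not proved it for a function fixed before the draws. For laws whose potential is unbounded only in $[1/2,3/4]$ or near the endpoints of $(3/4,1)$, our bounds need not match. Finally, Theorem 7 assumes $\omega\le1/4$ and uses a dimension that grows with the length of the run.
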